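# Minimax Relative Errors of Variance Estimators in Nonparametric Regression When the Error Law Has an Endpoint

Claude

*Autonomous unpublished manuscript*

*For a mean function with $r$ derivatives, the variance estimator of Tong et al. (2008) has relative error $O(n^{-(2r-1)/(2r+1)})$, while the minimax benchmark of Hall and Marron (1990) is $n^{-(4r-1)/(4r+1)}$. We consider a Hölder mean of known order $r\ge1$ and a quasi-uniform design on $[0,1]$. We construct a single estimator that attains the benchmark for every fixed error law with a finite fourth moment. It beats the benchmark by a power of $n$ when the error distribution function equals $\kappa y^{\alpha}+O(y^{\alpha+1})$ at distance $y$ from its lower endpoint, with unknown $\alpha<2+1/\{r(4r+1)\}$ and with constants inside prescribed bounds. For uniform and exponential errors within these bounds, the relative error is at most of order $n^{-1}$. For $\alpha>2-1/r$ we prove matching minimax lower bounds, except for a logarithmic gap on one short interval of $\alpha$. No estimator of the usual quadratic form achieves these improvements.*

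**Keywords** Asymptotically efficient; Irregular errors; Laplace transform; Minimax lower bound; Nonparametric regression; Variance estimation.

**Mathematics Subject Classification** Primary 62G08; Secondary 62G20, 62C20.

## 1. Introduction

Suppose that we observe
$$Y_i=g(x_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$
at points $0\le x_1\le\dots\le x_n\le1$. The function $g$ is unknown and has smoothness $r\ge 1$. The errors are i.i.d. with mean zero, variance $\sigma^2$ and a finite fourth moment. If the errors were observable, we could estimate $\sigma^2$ by $S=n^{-1}\sum\epsilon_i^2$, whose mean squared error (MSE) is $n^{-1}\mathrm{var}(\epsilon^2)$. Many estimators $T$ match this to first order, so they are compared through the relative error
$$\mathrm{RE}(T)=\frac{n\,\mathrm{MSE}(T)}{\mathrm{var}(\epsilon^2)}-1 .$$

The usual difference-based and residual-based estimators can be written as
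$$Y^TDY/\mathrm{tr}(D), \tag{2}$$
where $Y=(Y_1,\dots,Y_n)^T$ and $D$ depends only on the design. Tong et al. (2008) obtained the relative error $O(n^{-(2r-1)/(2r+1)})$ for a difference-based estimator. They compared it with the order $n^{-(4r-1)/(4r+1)}$, which Hall and Marron (1990) had attained and shown to be minimax.

A minimax bound for a model that contains normal errors leaves open what is possible for other error laws. We study laws whose distribution function grows like $y^\alpha$ at distance $y$ from an endpoint, in the sense of (5) below. Put
$$\alpha_0=2-\frac1r,\qquad \alpha_1=2+\frac1{r(4r+1)} .$$
For quasi-uniform designs, we show that the relative error is governed by $n^{-\rho}$, where
$$\rho=\rho(\alpha)=\begin{cases}1,&0<\alpha\le\alpha_0,\\ 2r/(\alpha r+1),&\alpha_0<\alpha<2,\\ (4-\alpha)r/(2r+1),&2\le\alpha<\alpha_1,\\ (4r-1)/(4r+1),&\alpha\ge\alpha_1.\end{cases} \tag{3}$$
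One estimator attains these orders without knowing $\alpha$, with an extra logarithmic factor in the third range. For $\alpha>\alpha_0$ the exponent cannot be increased. For $\alpha\le\alpha_0$ the order $n^{-1}$ is that of the ordinary sample variance when $g$ is constant.

Thus the Hall–Marron exponent can be improved on these classes exactly when $\alpha<\alpha_1$. Since $\alpha_1>2$, the improvement reaches some laws with finite Fisher information for location.

Section 2 describes earlier work. Section 3 gives the estimator and the main theorems. Section 4 shows that the form (2) cannot give the improvement, and Sec. 5 contains the proofs.

## 2. Existing Estimators

### 2.1. *Difference-Based Estimators*

Müller et al. (2003) and Tong and Wang (2005) obtained first-order efficiency from squared differences of the responses. Tong et al. (2008) analyzed a kernel-weighted version of the first of these estimators. Their Theorem 3.1 yields the relative error quoted above, and their Theorem 3.2 gives the representation $S+O_p(n^{-2r/(2r+1)})$. Later refinements include Tong et al. (2013), Dai et al. (2017) and Wang and Yu (2017). With nonrandom tuning parameters, these are quadratic forms.

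### 2.2. *Hall and Marron's Estimator and Minimax Theory*

Hall and Marron (1990) normalized the residual sum of squares of an undersmoothed kernel fit. We know of no earlier estimator whose worst-case relative error over a Hölder ball has a smaller order than theirs. Golubev and Krymova (2017) studied adaptive estimation with the distance to $S$ as the criterion. Wang et al. (2008), Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026) treated the first-order rate, which can be slower than root-$n$ for rough means or in high dimension.

### 2.3. *Estimators That Use an Endpoint*

For $\alpha<2$, the mean can be estimated, up to an additive constant, at the rate $n^{-r/(\alpha r+1)}$ (Jirak et al., 2014). Drees et al. (2019) showed that the empirical distribution functions of residuals and errors are root-$n$ equivalent when $1/r<\alpha<\alpha_0$. Reiß and Wahl (2019) used observations near the boundary to estimate nonlinear functionals without bias, in a Poisson model corresponding to $\alpha=1$. These results do not give the relative error of a variance estimator.

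We borrow several devices. Our pilot fit for $\alpha<2$ is a cellwise version of that of Drees et al. (2019), and its analysis follows Theorem 3.1 of Jirak et al. (2014). Recovering a noise variance from a transform at large arguments is an idea from deconvolution (Matias, 2002; Butucea and Matias, 2005). The sample splitting is as in Schick (1986), and the preliminary test is of the kind studied by Dembo and Peres (1994).

## 3. Endpoint-Corrected Estimator

Fix a real $r\ge1$ and constants $M_0\ge2$ and $M\ge1$. Let $q=\lceil r\rceil-1$. Let $\mathcal G$ consist of the functions on $[0,1]$ with $\|g^{(j)}\|_\infty\le M_0$ for $0\le j\le q$ and $|g^{(q)}(x)-g^{(q)}(y)|\le M_0|x-y|^{r-q}$. We call the design quasi-uniform if
$$n|I|/M_0\le\#\{i:x_i\in I\}\le M_0n|I| \tag{4}$$
for every interval $I\subset[0,1]$ of length $|I|\ge n^{-2/3}$.

For $\alpha>0$, let $\mathcal F_\alpha$ consist of the mean-zero laws with $E\epsilon^4\le M$ for which there are $\mu\in\mathbb R$ and $\kappa\in[1/M,M]$ such that
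$$u=\epsilon+\mu\ge0,\qquad |P(u\le y)-\kappa y^\alpha|\le My^{\alpha+1}\quad\text{for all }y\ge0. \tag{5}$$
No density is required. A centered gamma or beta law with first shape parameter $\alpha$ belongs to $\mathcal F_\alpha$ if $M$ is large enough. Uniform, exponential and half-normal laws have $\alpha=1$. For an upper endpoint, replace $Y$ by $-Y$.

Throughout, $\ell=\log n$. The estimator chooses between a quadratic form $Q$ and a family $T(\beta)$, $\alpha_0\le\beta\le2$.

**The quadratic form.** Divide $[0,1]$ into $m=\lceil n^{2/(4r+1)}\rceil$ equal cells. Let $\Pi$ be the least squares projection in $\mathbb R^n$ onto cellwise polynomials of degree at most $q$, and set
$$Q=\|Y-\Pi Y\|^2/(n-\mathrm{tr}\,\Pi).$$

**The family $T(\beta)$.** The sample variance of the residuals from a pilot fit exceeds $S$ by roughly $V$, the empirical variance of the errors of that fit. We estimate $V$ from the way these errors blur the endpoint. Put
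$$k=\lceil n^{1/(\beta r+1)}\rceil,\qquad \tau=n^{-r/(\beta r+1)},\qquad \lambda=(\tau\ell^3)^{-1}.$$
Let $A$ and $B$ be the sets of odd and even indices, and let $\nu=|B|$.

*Step 1.* Define $\hat g$ on each of $k$ equal cells $I$, using the observations in $A$ with $x_i\in I$ and polynomials $p$ of degree at most $q$.

- If $\beta<2$, let $\hat g$ maximize $\int_Ip$ subject to $p(x_i)\le Y_i$, with ties broken lexicographically.
- If $\beta=2$, fit $p$ to the values $e^{-Y_i}$ by least squares, and let $\hat g=-\log p$.

Write $e_i=Y_i-\hat g(x_i)$ for all $i$.

*Step 2.* For $s>0$, let $\tilde L(s)=|A|^{-1}\sum_{i\in A}e^{-se_i}$ and $z_i=e^{-se_i}/\tilde L(s)-1$. Define
$$G(s)=\log\tilde L(s)+\int_0^\ell \frac{e^{-t}}{t}\Big\{1-\prod_{i\in B}\Big(1-\frac{tz_i}{\nu}\Big)\Big\}\,dt. \tag{6}$$
This is a nearly unbiased estimator of the log Laplace transform of the residuals in $B$.

*Step 3.* Let $J=\lceil\ell\rceil$, and let $s_j=\lambda\sin^2\{(2j-1)\pi/(4J)\}$, $1\le j\le J$, be the Chebyshev nodes of $[0,\lambda]$. Let $w_j$ be the weights such that $\sum_j w_jp(s_j)=p''(0)$ for all polynomials of degree less than $J$. With $\bar e=\nu^{-1}\sum_{i\in B}e_i$, set
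$$\hat V=\frac13\sum_{j=1}^Jw_j\{G(2s_j)-G(s_j)\},\qquad T_B=\frac1\nu\sum_{i\in B}(e_i-\bar e)^2-\hat V. \tag{7}$$
The contrast in (7) removes the leading terms that involve $\kappa$, $\mu$ and $\alpha$. Define $T_A$ by exchanging $A$ and $B$, and let
$$T(\beta)=\frac{|A|T_A+|B|T_B}{|A|+|B|}.$$

**Selection.** Let $N=\lceil e^{\sqrt\ell}\rceil$ and $\hat K(s)=\log(N^{-1}\sum_{i\le N}e^{-sY_i})$, and put
$$\hat\alpha=\{\hat K(\ell^2)-2\hat K(2\ell^2)+\hat K(3\ell^2)\}/\log(4/3).$$
Let $\mathcal C$ be the set of all translates of laws in $\bigcup_{1/M\le\alpha\le\alpha_1}\mathcal F_\alpha$. Apply the first of the following rules whose condition holds.

(a) Use $Q$ if the empirical law of $Y_1,\dots,Y_N$ is at Lévy distance more than $N^{-1/4}$ from $\mathcal C$, or if $\hat\alpha>\alpha_1-\ell^{-1/2}$.

(b) Use $T(2)$ if $\hat\alpha>2-\ell^{-1/2}$.

(c) Use $T(\hat\alpha)$, computed without the first $N$ observations, if $\hat\alpha>\alpha_0+\ell^{-1/2}$.

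(d) Otherwise use $T(\alpha_0)$.

The estimator $\hat\sigma^2$ is the selected value truncated to $[0,n]$, or zero if that value is undefined. It uses $r$ and $M$, and $M$ enters only through the test in (a).

### 3.1. *Equidistant and Other Fixed Designs*

In this subsection the design satisfies (4), as $x_i=i/n$ does for large $n$. With $\rho$ from (3), let
$$\omega_n=\begin{cases}n^{-\rho}(\log n)^{16},&2\le\alpha<\alpha_1,\\ n^{-\rho},&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** (i) *For every fixed mean-zero error law with a finite fourth moment,*
$$\sup_{g\in\mathcal G}\mathrm{MSE}(\hat\sigma^2)\le n^{-1}\mathrm{var}(\epsilon^2)+O(n^{-8r/(4r+1)}).$$
(ii) *For every fixed $\alpha\ge1/M$ there is a constant $C$ such that, for large $n$, all $g\in\mathcal G$ and all error laws in $\mathcal F_\alpha$,*
$$\mathrm{MSE}(\hat\sigma^2)\le n^{-1}\mathrm{var}(\epsilon^2)(1+C\omega_n).$$

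The remainder in the i.i.d. representation improves in the same way.

**Theorem 3.2.** *In case* (i) *of Theorem* 3.1, *$\hat\sigma^2=S+O_p(n^{-4r/(4r+1)})$. In case* (ii), *$\hat\sigma^2=S+O_p\{(\omega_n/n)^{1/2}\}$. In both cases $n^{1/2}(\hat\sigma^2-\sigma^2)\to N\{0,\mathrm{var}(\epsilon^2)\}$ in distribution.*

For the lower bounds, one unknown parameter in the error law is enough. Consider the densities
$$f_t(x)\propto(1-x^2)^{\alpha-1}e^{tx^2},\qquad |x|<1,\quad |t|\le1. \tag{8}$$
They all belong to $\mathcal F_\alpha$ once $M$ exceeds a constant depending on $\alpha$.

**Theorem 3.3.** *Fix $\alpha>0$ and let the errors have density $f_t$. There are $c,C>0$ such that, for large $n$ and every estimator $T$,*
$$\sup_{g\in\mathcal G,\ |t|\le1}\mathrm{RE}(T)\ge\begin{cases}cn^{-\rho},&\alpha>\alpha_0,\ \alpha\ne2,\\ cn^{-\rho}/\log n,&\alpha=2,\\ -C/n,&\alpha\le\alpha_0.\end{cases}$$

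Hence, for $M$ large enough, the minimax relative error over $\mathcal G\times\mathcal F_\alpha$ has exact order $n^{-\rho}$ when $\alpha_0<\alpha<2$ or $\alpha\ge\alpha_1$. For $2\le\alpha<\alpha_1$ we determine the exponent but not the logarithmic factor. For $\alpha\le\alpha_0$ it is $O(n^{-1})$ in absolute value, and we do not determine its sign.

### 3.2. *Random Design*

**Theorem 3.4.** *Let the design be an ordered i.i.d. sample, independent of the errors, from a density on $[0,1]$ with values in $[2/M_0,M_0/2]$. Then Theorems* 3.1–3.3 *hold with probabilities and expectations taken over the design as well.*

In contrast to Theorem 3.3 of Tong et al. (2008), the design density need not be smooth.

## 4. Comparison with Difference-Based and Residual-Based Estimators

The MSE of (2) involves only four moments of the errors, so it does not register an endpoint. The next statement makes this precise, by a bias–variance argument of the type used by Donoho and Nussbaum (1990).

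**Proposition 4.1.** *Assume* (4), *and fix a mean-zero error law with $0<\mathrm{var}(\epsilon^2)<\infty$. There is $c>0$ such that, for large $n$, every estimator $T$ of the form* (2) *satisfies $\sup_{g\in\mathcal G}\mathrm{RE}(T)\ge cn^{-(4r-1)/(4r+1)}$.*

For uniform or exponential errors in $\mathcal F_1$, the bounds on the relative error compare as follows.

| Estimator | $r=1$ | $r=2$ |
|---|---|---|
| Tong et al. (2008) | $n^{-1/3}$ | $n^{-3/5}$ |
| Hall and Marron (1990), best order for (2) | $n^{-3/5}$ | $n^{-7/9}$ |
| $\hat\sigma^2$ | $n^{-1}$ | $n^{-1}$ |

The comparison is asymptotic. Our tuning constants were chosen to simplify the proofs, and we make no claim about moderate sample sizes. Part (i) of Theorem 3.1 is also not claimed to be uniform over error laws.

## 5. Proofs

We take $n$ large. Constants $c,C>0$ depend only on $r,M_0,M$ and $\alpha$, or on the error law when a single law is fixed. A quantity is *negligible* if it decays faster than every power of $n$.

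We begin with some consequences of (5). For $0\le y\le1/(2M^2)$,
$$y^\alpha/(2M)\le P(u\le y)\le2My^\alpha. \tag{9}$$
Together with $E\epsilon^4\le M$, this gives $0\le\mu\le C$. It also gives three fixed, separated intervals, each containing $u$ with probability at least $c$. The product $|\epsilon-\sigma||\epsilon+\sigma|$ exceeds $c$ throughout one of them, so $\mathrm{var}(\epsilon^2)\ge c$. Finally, as $s\to\infty$,
$$L(s):=Ee^{-su}=s\int_0^\infty e^{-sy}P(u\le y)\,dy=\kappa\Gamma(\alpha+1)s^{-\alpha}\{1+O(s^{-1})\}. \tag{10}$$

**Lemma 5.1.** *We have $E\{(S-\sigma^2)(Q-S)\}=0$ and $E(Q-S)^2\le Cn^{-8r/(4r+1)}$, where $C$ depends on the error law only through a bound on $E\epsilon^4$.*

*Proof.* Let $\mathbf g=(g(x_i))_i$, $d=\mathrm{tr}\,\Pi\le(q+1)m$, $h=\mathbf g-\Pi\mathbf g$ and $\Pi_0=\Pi-(d/n)I_n$. Then
$$(n-d)(Q-S)=\|h\|^2+2h^T\epsilon-\epsilon^T\Pi_0\epsilon .$$
The covariance of the right side with $\sum\epsilon_i^2$ is $2E\epsilon^3\sum h_i-\mathrm{var}(\epsilon^2)\mathrm{tr}\,\Pi_0=0$. Taylor's theorem gives $\|h\|^2\le Cnm^{-2r}$, and $\mathrm{tr}\,\Pi_0^2\le d$. Hence $E(Q-S)^2\le Cn^{-2}(\|h\|^4+\|h\|^2+d)\le C(m^{-4r}+m/n^2)$. ∎

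In Lemmas 5.2–5.4, the error law is in $\mathcal F_\alpha$, $\beta$ is nonrandom, and one of the following holds:

(I) $\alpha<2$, $\alpha_0\le\beta<2$ and $\alpha\le\beta+1/\ell$;

(II) $2\le\alpha<\alpha_1$ and $\beta=2$.

All bounds are uniform in $\beta$. In both cases,
$$n^{-1/2}\le\tau\le n^{-1/3},\qquad k^{-r}\le\tau,\qquad n/k\asymp\tau^{-\beta},\qquad n\tau^\alpha\ge n^c. \tag{11}$$
The last bound uses $\tau^{1/\ell}\ge e^{-1}$ in case (I), and $\alpha_1<2+1/r$ in case (II). By (4), an interval $I$ of length at least $cn^{-1/2}$ contains of order $n|I|$ points from each of $A$ and $B$. This remains true when the first $N$ observations are omitted.

**Lemma 5.2.** *There is a nonrandom number $a_0$ such that $\delta=g-\hat g-a_0$ satisfies, on every cell $I$,*
$$P\big(\sup\nolimits_I|\delta|>\tau y\big)\le Ce^{-cy},\qquad 0\le y\le\ell^2 .$$
*An undefined $\hat g$ counts as $|\delta|=\infty$.*

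*Proof.* In case (I), divide $I$ into $m_0$ equal parts. Suppose that a polynomial $p$ of degree at most $q$ has $\int_Ip\ge0$, and is at most $v\ge0$ at some point of each part. Write $\|p\|=\sup_I|p|$. Markov's inequality $\|p'\|\le2q^2\|p\|/|I|$ gives $p\le v+2q^2\|p\|/m_0$ on $I$. By equivalence of norms,
$$\|p\|\le \frac{C_q}{|I|}\int_I|p|\le\frac{2C_q}{|I|}\int_Ip_+\le2C_q\big(v+2q^2\|p\|/m_0\big).$$
For a large fixed $m_0$, this implies $\|p\|\le Cv$.

Choose a polynomial $p_0$ with $g-\mu-C\tau\le p_0\le g-\mu$ on $I$. It is feasible in Step 1. Let $U$ be the largest, over the $m_0$ parts, of the minimum of $u_i$ over the points of $A$ in that part. Every feasible $p$ with $\int_Ip\ge\int_Ip_0$ then has $\|p-p_0\|\le C(\tau+U)$. So the maximizer exists, and $\sup_I|\delta|\le C(\tau+U)$ with $a_0=\mu$. For $1\le y\le\ell^2$, (9) and (11) give
$$P(U>\tau y)\le m_0\exp\{-c(n/k)(\tau y)^\alpha\}\le m_0\exp(-cy^\beta).$$
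Since $\beta\ge1$, the claim follows.

In case (II), the variables $e^{-Y_i}$ lie in $[0,C]$. Their means are $h(x_i)$, where $h=e^{-g}Ee^{-\epsilon}\ge c$, and $h$ is within $C\tau$ of a polynomial of degree at most $q$ on $I$. By Markov's inequality, any such polynomial has $|p|\ge\|p\|/2$ on a fixed fraction of $I$. Thus $\sum p(x_i)^2\ge c(n/k)\|p\|^2$, and the least squares weights are bounded by $Ck/n$.

The bias of the fitted $p$ is therefore $O(\tau)$. Since $k/n\asymp\tau^2$, Hoeffding's inequality at $q+1$ equally spaced points gives $P(\|p-h\|>\tau y)\le Ce^{-cy}$. Taking $a_0=\log Ee^{-\epsilon}$ gives $\delta=\log(p/h)$, and the claim follows because $\tau\ell^2\to0$. ∎

Write $\delta_i=\delta(x_i)$, let $\bar\delta$ be their average over $B$, and put $V=\nu^{-1}\sum_{i\in B}(\delta_i-\bar\delta)^2$. Let $\mathcal E$ be the event that $\|\delta\|_\infty\le\tau\ell^2$ and
$$\Big|\frac1{|A|L(s)}\sum_{i\in A}e^{-su_i}-1\Big|\le\frac1\ell\quad\text{for all } s\in\{s_j,2s_j:1\le j\le J\}.$$
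This event depends only on the observations in $A$. At these arguments $nL(s)\ge n^c$, by (10) and (11). Chernoff's inequality and Lemma 5.2 therefore show that
$$P(\mathcal E^c)\text{ is negligible},\qquad E(V1_{\mathcal E})\le C\tau^2. \tag{12}$$
A subscript $A$ denotes conditioning on the observations in $A$.

**Lemma 5.3.** *There is a nonrandom $b_0=O(\tau^3\ell^{16})$ such that, on $\mathcal E$:*

(a) $E_A\hat V=V+b_0+O(\tau^2\ell^{11}/n)$;

(b) $\mathrm{var}_A(\hat V)\le C\tau^{4-\alpha}\ell^{22-3\alpha}/n$;

(c) $\sum_{i\in B}\mathrm{cov}_A(\epsilon_i^2,\hat V)=O(\tau^3\ell^{16})$.

*Proof.* We have $\sum w_j=\sum w_js_j=0$. Adding a constant $d$ to all residuals changes $G(s)$ by $-sd$ and leaves $\hat V$ unchanged. So we may take $e_i=u_i+\delta_i$.

The Lebesgue constant of the Chebyshev nodes is $O(\log J)$. Hence the polynomial interpolating the signs of the $w_j$ is bounded by $CJ$ on $[0,\lambda]$. Applying Markov's inequality twice, and using $s_1\ge\lambda/(4J^2)$, we obtain
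$$\sum|w_j|\le CJ^5\lambda^{-2}\le C\tau^2\ell^{11},\qquad 1/s_1\le C\tau\ell^5. \tag{13}$$

Fix $s\in\{s_j,2s_j:1\le j\le J\}$. Given $A$, the $z_i$ with $i\in B$ are independent. On $\mathcal E$ we have $|s\delta_i|\le2/\ell$ for all $i$, so
$$a_i:=E_Az_i=\frac{e^{-s\delta_i}L(s)}{\tilde L(s)}-1=O(1/\ell),\qquad \mathrm{var}_A(z_i)\le \frac{CL(2s)}{L(s)^2}\le C\lambda^\alpha .$$
Let $\bar a$ be the average of the $a_i$ over $B$, and let $W(t)$ be the product in (6). For $0\le t\le\ell$, the numbers $ta_i$ are bounded. Also $\ell^2\lambda^\alpha/n\to0$ by (11). Therefore
$$E_AW(t)=\prod_{i\in B}(1-ta_i/\nu)=e^{-t\bar a}+O(t/n),$$
$$\mathrm{var}_AW(t)=\{E_AW(t)\}^2\Big[\prod_{i\in B}\Big\{1+\frac{t^2\mathrm{var}_A(z_i)}{(\nu-ta_i)^2}\Big\}-1\Big]\le \frac{Ct^2\lambda^\alpha}{n}.$$
Frullani's integral gives $\int_0^\infty e^{-t}(1-e^{-t\bar a})\,dt/t=\log(1+\bar a)$, and the part beyond $\ell$ is $O(1/n)$. Put $K(s)=\log(\nu^{-1}\sum_{i\in B}e^{-s\delta_i})$. Using Minkowski's inequality for the variance, we get
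$$E_AG(s)=\log L(s)+K(s)+O(1/n),\qquad \mathrm{var}_AG(s)\le C\lambda^\alpha/n. \tag{14}$$

(a) By (10), $\log L(2s)-\log L(s)=-\alpha\log2+O(1/s)$. By (13), its contribution to $E_A\hat V$ is a nonrandom $b_0=O(\tau^3\ell^{16})$.

The function $K(2s)-K(s)$ is analytic and bounded by an absolute constant on the complex disk $|s|\le\lambda\ell/4$, because $|2s\delta_i|\le1/2$ there. Its Taylor polynomial of degree $J-1$ thus has error at most $C(4/\ell)^J$ on $[0,\lambda]$, which is negligible. Its second derivative at zero is $3V$. Now (a) follows from (13) and (14).

(b) By (13) and (14), $\mathrm{var}_A(\hat V)\le C\tau^4\ell^{22}\lambda^\alpha/n$.

(c) Let $\gamma(s)=E(\epsilon^2e^{-su})/L(s)-\sigma^2$. For $j=1,2$ we have $E(u^je^{-su})\le Cs^{-j}L(s/2)\le Cs^{-j}L(s)$. Hence
$$\gamma(s)=\mu^2-\sigma^2+O(1/s).$$
By independence,
$$\mathrm{cov}_A\{\epsilon_i^2,W(t)\}=-\frac t\nu(1+a_i)\gamma(s)\prod_{l\in B,\ l\ne i}(1-ta_l/\nu).$$
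The last product is $e^{-t\bar a}\{1+O(1/n)\}$. Summing and integrating gives
$$\sum_{i\in B}\mathrm{cov}_A\{\epsilon_i^2,G(s)\}=\gamma(s)\int_0^\ell(1+\bar a)e^{-t(1+\bar a)}dt+O(1/n)=\gamma(s)+O(1/n).$$
The constant $\mu^2-\sigma^2$ cancels in (7), and (13) bounds the rest. ∎

**Lemma 5.4.** *Let $S'$ be the average of $\epsilon_i^2$ over $A\cup B$. There is a random variable $R$ such that $T(\beta)=S'+R$ outside an event of negligible probability, and*
$$ER^2+|E\{(S'-\sigma^2)R\}|\le Cn^{-1}(\tau^2+\tau^{4-\alpha}\ell^{22-3\alpha}).$$

*Proof.* With $\bar\epsilon=\nu^{-1}\sum_{i\in B}\epsilon_i$, define
$$R_B=1_{\mathcal E}\Big\{-\bar\epsilon^2+\frac2\nu\sum_{i\in B}\epsilon_i(\delta_i-\bar\delta)+V-\hat V\Big\}.$$
On $\mathcal E$ we have $T_B=\nu^{-1}\sum_{i\in B}\epsilon_i^2+R_B$. Let $R$ be the weighted average of $R_B$ and its counterpart $R_A$. By symmetry, it suffices to treat $R_B$.

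From (12) and Lemma 5.3,
$$ER_B^2\le C\big(n^{-2}+\tau^2/n+\tau^6\ell^{32}+\tau^{4-\alpha}\ell^{22-3\alpha}/n\big).$$
By (11), the first and third terms are $O(\tau^2/n)$.

For the cross term, write $S'-\sigma^2=U_A+U_B$, separating the summands $\epsilon_i^2-\sigma^2$ by index set. We have $\sum_{i\in B}\mathrm{cov}(\epsilon_i^2,\bar\epsilon^2)=\mathrm{var}(\epsilon^2)/\nu$. The linear term in $R_B$ contributes a multiple of $E\epsilon^3\sum_{i\in B}(\delta_i-\bar\delta)=0$. So Lemma 5.3(c) gives
$$|E(U_BR_B)|\le Cn^{-1}(n^{-1}+\tau^3\ell^{16})\le C\tau^2/n.$$
By Lemma 5.3(a),
$$E_AR_B=1_{\mathcal E}\{-\sigma^2/\nu-b_0+O(\tau^2\ell^{11}/n)\}.$$
The quantity $E(U_A1_{\mathcal E})=-E(U_A1_{\mathcal E^c})$ is negligible, and $E|U_A|\le Cn^{-1/2}$. Thus $E(U_AR_B)=o(\tau^2/n)$. ∎

*Proof of Theorems* 3.1 *and* 3.2. We first analyze the selection rule. By (4), $x_N\le n^{-2/3}$, so $Y_i=g(0)+\epsilon_i+O(n^{-2/3})$ for $i\le N$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical law is within Lévy distance $N^{-1/4}$ of the law of $g(0)+\epsilon$, except with negligible probability.

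Suppose that the error law is in $\mathcal F_\alpha$ with $\alpha\ge1/M$. Since $N$ exceeds every power of $\ell$, Chernoff's inequality and (10) show that, except with negligible probability,
$$\hat K(s)=\log\{\kappa\Gamma(\alpha+1)\}-s\{g(0)-\mu\}-\alpha\log s+O(\ell^{-2})$$
for $s=\ell^2,2\ell^2,3\ell^2$. Then $|\hat\alpha-\alpha|\le1/\ell$. So, except with negligible probability, the rule applied is (a) for $\alpha\ge\alpha_1$, (b) for $2\le\alpha<\alpha_1$, (c) for $\alpha_0<\alpha<2$, and (d) for $\alpha\le\alpha_0$.

If the selected value equals a random variable $T^*$ outside an event of probability $p$, truncation to $[0,n]$ gives
$$\mathrm{MSE}(\hat\sigma^2)\le E(T^*-\sigma^2)^2+n^2p. \tag{15}$$
For rule (a), apply Lemma 5.1. For rules (b) and (d), apply Lemma 5.4 with $\tau=n^{-r/(2r+1)}$ and $\tau=n^{-1/2}$, respectively. Note that $\tau^{4-\alpha}\ell^{22}=o(\tau^2)$ when $\alpha<2$, and that $22-3\alpha\le16$ when $\alpha\ge2$.

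For rule (c), condition on the first $N$ observations. When $|\hat\alpha-\alpha|\le1/\ell$, Lemma 5.4 applies with $\tau\asymp n^{-r/(\alpha r+1)}$. Omitting $N$ observations adds $O(N/n)$ to the relative error, and $E(S'-S)^2=O(N/n^2)$. Here $N/n=o(n^{-\rho})$, because $\rho<1$. This proves Theorem 3.1(ii).

For part (i), we check that $\mathcal C$ is weakly closed. Take a weakly convergent sequence in $\mathcal C$. The centered laws are tight, so the translations are bounded. The parameters $\alpha,\kappa,\mu$ are bounded as well, and we may pass to a subsequence along which all of them converge. The inequality (5) passes to the limit at continuity points, and hence everywhere. The mean remains zero by uniform integrability, and the moment bound persists by Fatou's lemma.

A fixed law outside $\mathcal C$ is therefore at positive Lévy distance from $\mathcal C$, and its translates are at the same distance. Then $Q$ is selected except with negligible probability, and Lemma 5.1 and (15) apply. A mean-zero law in $\mathcal C$ is covered by (ii), since $\omega_n=O(n^{-(4r-1)/(4r+1)})$.

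The bounds on $E(Q-S)^2$, $ER^2$ and $E(S'-S)^2$ also give the representations in Theorem 3.2, since truncation does not increase the distance to $S$ when $S\le n$. Asymptotic normality follows from the central limit theorem for $S$. ∎

For the lower bounds we first reduce the problem to predicting $S$. The argument is a variant of the van Trees method (Gill and Levit, 1995).

**Lemma 5.5.** *Give $g$ a prior on $\mathcal G$ that does not depend on $t$, and let $E_t$ denote expectation over this prior and errors with density* (8). *Suppose that $E_t(T-S)^2\ge\Delta$ for all estimators $T$ and all $|t|\le1$. Then every $T$ has $\sup_{g,t}\mathrm{RE}(T)\ge cn\Delta-C/n$.*

*Proof.* We may assume $0\le T\le1$. Let $\sigma_t^2=E_t\epsilon^2$, $v_t=\mathrm{var}_t(\epsilon^2)$ and $H(t)=E_t(T-S)$. The score of the errors with respect to $t$ is $n(S-\sigma_t^2)$. Thus $H'(t)=nE_t\{(T-S)(S-\sigma_t^2)\}$, and
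$$nE_t(T-\sigma_t^2)^2-v_t=nE_t(T-S)^2+2H'(t).$$
Integrate against the density $p_*(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, for which $\int p_*'^2/p_*=10$. Integration by parts gives
$$2\int p_*H'=-2\int p_*'H\ge-\frac n2\int p_*H^2-\frac{20}n .$$
Since $H(t)^2\le E_t(T-S)^2$, we obtain $\sup_{g,t}\mathrm{RE}(T)\int p_*v_t\,dt\ge n\Delta/2-20/n$. ∎

*Proof of Theorem* 3.3. Taking $\Delta=0$ settles the case $\alpha\le\alpha_0$.

For the other cases, fix a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/3,2/3]$. For an integer $k$ chosen below, put $\phi_b(x)=\psi(kx-b+1)$, $1\le b\le k$, and now let $\tau=c_0k^{-r}$. If $c_0$ is small, $\tau\sum\theta_b\phi_b$ lies in $\frac12\mathcal G$ whenever all $|\theta_b|\le1$. We write $f=f_t$. All bounds are uniform in $|t|\le1$.

*Case $\alpha_0<\alpha\le2$.* Take $k=\lceil n^{1/(\alpha r+1)}\rceil$ if $\alpha<2$, and $k=\lceil(n\ell)^{1/(2r+1)}\rceil$ if $\alpha=2$. Let $g=\tau\sum\theta_b\phi_b$, with the $\theta_b$ independent and uniform on $\{0,1\}$. For small $d>0$, treating the points within $2d$ of $\pm1$ separately gives
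$$\int\{f^{1/2}(x-d)-f^{1/2}(x)\}^2dx\le Cd^\alpha+Cd^2\int_d^1y^{\alpha-3}dy .$$
This is $O(d^\alpha)$ for $\alpha<2$ and $O\{d^2\log(1/d)\}$ for $\alpha=2$. Let $p_0,p_1$ be the joint densities of the responses in cell $b$ when $\theta_b=0,1$. By subadditivity of squared Hellinger distance, their total variation distance is at most $Cc_0^{\alpha/2}$.

For given responses, the two possible values of $\sum\epsilon_i^2$ over the cell differ by
$$D_b=\tau^2\sum_i\phi_b(x_i)^2-2\tau\sum_i\phi_b(x_i)Y_i .$$
Under $p_0$ the last sum is symmetric, with variance of order $n/k$ and fourth moment $O(n^2/k^2)$. By the Paley–Zygmund inequality, $D_b\ge c\tau(n/k)^{1/2}$ with probability at least $c_1$, where $c_1$ does not depend on $c_0$. Choose $c_0$ so that the total variation distance is at most $c_1/2$. The $\theta_b$ are independent given $Y$, so
$$E_t(T-S)^2\ge E_t\mathrm{var}(S\mid Y)=\frac1{n^2}\sum_b\int \frac{D_b^2\,p_0p_1}{2(p_0+p_1)}\ge\frac1{4n^2}\sum_b\int D_b^2\min(p_0,p_1)\ge\frac{c\tau^2}n .$$
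Lemma 5.5 gives the result.

*Case $\alpha>2$.* We use a prior on two scales. The fine scale changes $S$, as in lower bounds for quadratic functionals (Bickel and Ritov, 1988). The coarse scale hides its effect on the endpoint.

Take $k=\lceil n^{1/(2r+1)}\rceil$, so that $n/k\asymp\tau^{-2}$. Let $m'$ be the least multiple of $3k$ with $m'\ge m$; then $m'\asymp m$. Put $\psi_j(x)=\psi(m'x-j+1)$, keeping only the $j$ whose cell lies in the middle third of a coarse cell. Let
$$g_a=\tau\sum_b\theta_b\phi_b+a\sum_j\eta_j\psi_j,\qquad 0\le a\le a_*,\qquad a_*^4=c_2n^{-1-\rho}.$$
Here the $\theta_b$ have density $p_*$, the $\eta_j$ are uniform on $[-1,1]$, and all are independent. With $\alpha'=\min(\alpha,3)$, formula (3) gives
$$n^2/m'+n\tau^{\alpha'-4}\asymp n^{1+\rho}. \tag{16}$$
For small $c_2$ we have $a_*\le c_0(m')^{-r}$, so $g_a\in\mathcal G$.

We first show that the laws of $Y$ for $a=0$ and $a=a_*$ are close. Let $h=-f'/f$ and $y=1-|x|$. The function $h$ is odd, and $|h|\le C/y$, $|h'|\le C/y^2$ and $f\le Cy^{\alpha-1}$. Let $h_1(x)$ be $h$ evaluated at the point of $[-1+\tau,1-\tau]$ nearest to $x$. Put $h_2=h-h_1$ and $h_3=h_1h-h_1'$.

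Since $f(\pm1)=0$, we have $E\varphi'(\epsilon)=E\{\varphi(\epsilon)h(\epsilon)\}$ for Lipschitz $\varphi$. This identity and symmetry show that $h(\epsilon)$, $h_2(\epsilon)$ and $h_3(\epsilon)$ have mean zero. Moreover,
$$Eh^2\le C,\qquad Eh_2^2\le C\tau^{\alpha-2},\qquad Eh_3^2\le C\int_0^1\frac{y^{\alpha-3}}{\max(y,\tau)^2}dy\le C\tau^{\alpha'-4}. \tag{17}$$

Let $\Phi=\Phi(Y)$ be smooth and compactly supported, with $|\Phi|\le1$. Write $\psi_{ji}=\psi_j(x_i)$ and $\chi_j=(1-\eta_j^2)/2$. Integration by parts gives $E\{\eta_j\varphi(\eta_j)\}=E\{\chi_j\varphi'(\eta_j)\}$, whence
$$\frac{d}{da}E\Phi=a\sum_j\sum_{i,l}\psi_{ji}\psi_{jl}\,E(\chi_j\,\partial_i\partial_l\Phi). \tag{18}$$
We remove the derivatives conditionally on the $\eta_j$. For $i\ne l$, $E\partial_i\partial_l\Phi=E\{\Phi h(\epsilon_i)h(\epsilon_l)\}$. For $i=l$,
$$E\partial_i^2\Phi=E\{h(\epsilon_i)\partial_i\Phi\}=E\{\Phi h_3(\epsilon_i)\}+E\{h_2(\epsilon_i)\partial_i\Phi\}.$$
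If $\psi_{ji}\ne0$ and $b=b(i)$ is the coarse cell of $x_i$, then $\phi_b(x_i)=1$. Consequently,
$$\partial_i\Phi=\tau^{-1}\partial_{\theta_b}\Phi-\sum_{l\ne i}\phi_b(x_l)\partial_l\Phi .$$
We can thus integrate by parts in $\theta_b$ and in the $\epsilon_l$ with $l\ne i$, without differentiating $h_2$. Put $\xi=-p_*'/p_*$ and $\zeta_i=\sum_j\chi_j\psi_{ji}^2\in[0,1]$. Then (18) equals $aE(\Phi Z)$, where
$$\begin{aligned}Z={}&\sum_j\chi_j\sum_{i\ne l}\psi_{ji}\psi_{jl}h(\epsilon_i)h(\epsilon_l)+\sum_i\zeta_ih_3(\epsilon_i)\\&+\frac1\tau\sum_i\zeta_ih_2(\epsilon_i)\xi(\theta_{b(i)})-\sum_{i\ne l}\zeta_i\phi_{b(i)}(x_l)h_2(\epsilon_i)h(\epsilon_l).\end{aligned}$$
Within each of the four sums, terms involving different sets of errors are orthogonal. By (4) and (17), the four second moments are at most constant multiples of
$$n^2/m',\qquad n\tau^{\alpha'-4},\qquad n\tau^{\alpha-4},\qquad (n^2/k)\tau^{\alpha-2}\asymp n\tau^{\alpha-4}.$$
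So $EZ^2\le Cn^{1+\rho}$ by (16). Integrating over $0\le a\le a_*$ bounds the total variation distance between the two laws of $Y$ by $Ca_*^2n^{(1+\rho)/2}=Cc_2^{1/2}$. Choose $c_2$ so that this is at most $1/2$.

Next, let
$$X=\frac1n\sum Y_i^2-S=\frac1n\sum g_a(x_i)^2+\frac2n\sum g_a(x_i)\epsilon_i .$$
Its mean $\mu_a$ satisfies $\mu_{a_*}-\mu_0=a_*^2(3n)^{-1}\sum_{j,i}\psi_{ji}^2\ge ca_*^2$. The first term of $X$ is a sum of $k$ independent variables bounded by $C\tau^2/k$. Hence
$$\mathrm{var}(X)\le C(\tau^4/k+\tau^2/n)\le C\tau^2/n=o(a_*^4),$$
because $\rho<2r/(2r+1)$ for $\alpha>2$.

For any $T$, put $\hat X=n^{-1}\sum Y_i^2-T$. By the total variation bound, the sum of $E(\hat X-\mu_a)^2$ over $a\in\{0,a_*\}$ is at least $(\mu_{a_*}-\mu_0)^2/4$. Since $T-S=X-\hat X$, we also have
$$E(\hat X-\mu_a)^2\le2E(T-S)^2+2\,\mathrm{var}(X).$$
The equal mixture of the two priors therefore satisfies Lemma 5.5 with $\Delta=cn^{-1-\rho}$. As $\rho<1$, the result follows. ∎

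*Proof of Theorem* 3.4. Divide $[0,1]$ into $\lceil n^{3/4}\rceil$ equal cells. By Chernoff's inequality, every cell count lies between $3/4$ and $5/4$ times its mean, except with negligible probability. This implies (4). The upper bounds and representations follow by conditioning on the design, since $0\le\hat\sigma^2\le n$. The priors above do not depend on the design, and the bounds on $E_t(T-S)^2$ hold conditionally on each design satisfying (4). Lemma 5.5 applies without change. ∎

*Proof of Proposition* 4.1. We may take $D=(d_{ij})$ symmetric with trace one. Let $D_0=D-I_n/n$, with Frobenius norm $\|D_0\|_F$. Averaging the MSE over $g$ and $-g$ removes the term involving $E\epsilon^3$. What remains is at least
$$(\mathbf g^TD\mathbf g)^2+\mathrm{var}(\epsilon^2)\sum_i d_{ii}^2+2\sigma^4\sum_{i\ne j}d_{ij}^2\ \ge\ \frac{\mathrm{var}(\epsilon^2)}n+(\mathbf g^TD\mathbf g)^2+c\|D_0\|_F^2 .$$
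Take $g(x)=a\sum_{j\le m}\eta_j\psi(mx-j+1)$, with $a=c_0m^{-r}$ and independent uniform signs $\eta_j$. The bumps have disjoint supports, so (4) and the Cauchy–Schwarz inequality give
$$E(\mathbf g^TD\mathbf g)\ge a^2\big(c-Cnm^{-1/2}\|D_0\|_F\big).$$
Thus either $\|D_0\|_F^2\ge cm/n^2$ or $E(\mathbf g^TD\mathbf g)^2\ge ca^4$. Both bounds are of order $n^{-8r/(4r+1)}$. ∎
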